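\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\T}{{\sf T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ff}{\mathbf{f}}
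\newcommand{\bs}{\mathbf{s}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zo}{\mathbf{0}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{How Many Spikes Can a Hessian Have?\\ A Sharp Trace Inequality for Nonlinear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimensions, the Hessian spectrum of a generalized linear model consists of one or more bulks and of isolated eigenvalues, or spikes. Liao and Mahoney located the spikes as the zeros of a $3\times3$ determinant. This leaves open how many zeros there can be, and how well separated and informative they can be at the same time. For features that are isotropic outside a $k$-dimensional signal space, we prove a trace inequality that holds for every loss of bounded curvature: the eigenvector alignments of all spikes, plus a price for each spike after the first $k$, add up to at most a fixed budget. For single-index models the budget is the Luo--Alghamdi--Lu optimum $\rho_*$ for one leading eigenvector, and we construct losses showing that the inequality is sharp. For a continuous response, the largest possible number of spikes is exactly $\lceil\rho_*(\bar m-1)\rceil$, where $\bar m$ is the largest conditional second moment of the index given the response, if this is finite. In phase retrieval, a spike at a small distance $\eps$ from the bulk has price asymptotic to $1/(4\log(1/\eps))$, and every finite or infinite list of alignments and small enough eigengaps that fits strictly within the budget can be met. In particular, at most $(4\rho_*+o(1))\log(1/\eps)$ spikes lie at distance at least $\eps$ from the bulk, the constant is optimal, and a convex loss with a single signal direction can have infinitely many spikes.
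\end{abstract}

\section{Introduction}

Isolated Hessian eigenvalues are commonly read as a count of the structure in a learning problem. In neural networks, for example, their number is often compared with the number of classes \cite{sagun,papyan}. The classical spiked covariance model supports this reading: each signal direction produces at most one spike, and a stronger signal gives both a larger eigengap and a better aligned eigenvector \cite{paul}.

Liao and Mahoney \cite{LM} showed that Hessians of simple nonlinear models already behave differently. They considered Gaussian features $\x_i\in\RR^p$ with mean $\bmu$, responses $y_i\sim f(y\mid\w_*^\T\x_i)$, and the Hessian
\begin{equation}\label{eq:H}
\bH=\frac1n\sum_{i=1}^n g_i\,\x_i\x_i^\T,\qquad g_i=\ell''(y_i,\w^\T\x_i),
\end{equation}
of the empirical risk at a fixed point $\w$, as $p/n\to c$. They found that the spectrum can have several bulks, that spikes occur on either side of a bulk, and that the eigengap can shrink while the alignment grows.

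Their theory computes the spikes of a given loss. It does not say which configurations of spikes are possible. Only three directions, $\bmu,\w_*,\w$, enter the problem, and in the two cases that they solve explicitly one direction gives at most one spike. We determine how far a statement of this kind can be extended to general losses.

\subsection{Our approach}

We fix the distribution of the data and let the loss vary. Each spike is described by its \emph{eigengap} $\eps_j$, the distance to the bulk, and its \emph{alignment} $a_j$, the squared projection of its eigenvector on the signal space.

To bound these numbers we attach a function of the response to each spike. The functions turn out to be orthonormal for an indefinite quadratic form that does not depend on the loss, and the min--max principle then gives a trace inequality. To show that it is sharp, we start from a loss with one nearly optimal spike and change it on rare samples with a large signal component. This splits the spike into many, in proportions that we can prescribe.

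\subsection{Our main contributions}

We normalize the curvature so that $|g_i|\le1$, and establish:
\begin{enumerate}
\item the trace inequality $\sum_ja_j+\sum_{j>k}\Theta(\eps_j)\le k\rho_*$, where the price $\Theta$ and the budget $\rho_*$ are explicit and independent of the loss (Theorem~\ref{theo:trace});
\item for single-index models with a continuous response, the exact maximal number of spikes and the region of attainable alignments (Theorem~\ref{theo:count}); and
\item for phase retrieval, a converse for arbitrary finite or infinite lists of alignments and small eigengaps (Theorem~\ref{theo:phase}).
\end{enumerate}
As consequences we obtain:
\begin{enumerate}
\setcounter{enumi}{3}
\item the sharp asymptotic $4\rho_*\log(1/\eps)$ for the maximal number of spikes with eigengap at least $\eps$ (Corollary~\ref{coro:weyl}); and
\item a convex single-index problem with infinitely many spikes (Corollary~\ref{coro:infinite}).
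\end{enumerate}

\subsection{Notation and organization of the paper}

\paragraph{Notations.} Vectors and matrices are in boldface, and $\|\cdot\|$ is the Euclidean or operator norm. We write $u_+=\max(u,0)$, $1_E$ for an indicator, $\imath$ for the imaginary unit and $\CC^+$ for the open upper half-plane. Logarithms are natural.

\paragraph{Organization of the paper.} Section~\ref{sec:background} reviews earlier work and the facts that we import. Section~\ref{sec:main} states the results, Section~\ref{sec:discuss} gives consequences and examples, and Section~\ref{sec:conclusion} concludes. The upper bounds are proved in Appendix~\ref{sec:proofs} and the constructions are in Appendix~\ref{sec:constructions}.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Related work}

\paragraph{Hessian eigenspectra.} Finite-dimensional equations for the outliers of matrices like \eqref{eq:H} appear in \cite{LM} and, in other settings, in \cite{BGHJ,MW,peche}. We take such an equation as our starting point and claim no novelty for it. The only general bound on the number of its solutions that we know of comes from interlacing. It allows $k$ spikes in each gap of the bulk, and hence $O(k/\eps)$ spikes with eigengap at least $\eps$. For Gaussian features we reduce this to $O(k\log(1/\eps))$.

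\paragraph{Spectral initialization.} Lu and Li \cite{LL} computed the alignment of the leading eigenvector of \eqref{eq:H} in single-index models. Mondelli and Montanari \cite{MM} found the best threshold over all weights, and Luo, Alghamdi and Lu \cite{LAL} found the best alignment $\rho_*$. For multi-index models, the top eigenvalues and optimal thresholds are studied in \cite{KZM}, and with matrix-valued weights in \cite{KMP}. These optimality results concern the upper end of the spectrum. For $k=1$, our inequality contains the bound of \cite{LAL} as its one-spike case, and shows that the same constant pays for all spikes in all gaps together with their prices. We borrow two ideas from \cite{LAL}: a weighted Cauchy--Schwarz inequality, and the use of the weight $1-1/m$ (with $m$ defined below), which goes back to \cite{MM}.

\paragraph{Several outliers from one direction.} Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF} showed that a single population spike can create many outliers in unitarily invariant models. A related aliasing effect occurs in mixed models \cite{FSW}. The qualitative phenomenon is therefore known. Our contribution is its exact quantitative limit for Hessians.

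\paragraph{Trace inequalities.} Theorem~\ref{theo:trace} resembles the Lieb--Thirring inequalities for bound states of Schr\"odinger operators \cite{LT}. The weight $1/\log(1/\eps)$ occurs in the two-dimensional inequality of Kova\v{r}\'ik, Vugalter and Weidl \cite{KVW}. We do not use these results. Here the logarithm comes from the Gaussian tail.

\subsection{The bulk and its support}\label{subsec:bulk}

Let $g$ be a bounded random variable with law $\nu$, and let $c>0$. For $t\notin\supp\nu$ put
\begin{equation}\label{eq:phi}
\phi_t=\frac{g}{g-t},\qquad A(t)=\frac1c\EE[\phi_t^2],\qquad \psi(t)=t\,(c-\EE[\phi_t]).
\end{equation}
Then $t\,\partial_t\phi_t=\phi_t^2-\phi_t$ and $\psi'=c(1-A)$. Let $\Z\in\RR^{p\times n}$ have i.i.d.\ standard Gaussian entries, with $p/n\to c$. Let $\D$ be deterministic, diagonal and uniformly bounded, with spectral measure $\nu_n\to\nu$. We use three published facts, none of which requires $\D$ to be nonnegative.
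\begin{enumerate}
\item[(F1)] \cite{SB} The spectral measure of $\frac1n\Z\D\Z^\T$ converges almost surely to a law $\mu=\mu_{c,\nu}$. If $\delta(z)=c\int(x-z)^{-1}\mu(dx)$ and $t(z)=-1/\delta(z)$, then $\psi(t(z))=z$ on $\CC^+$.
\item[(F2)] \cite[Section 4]{SC} The map $\psi$ is a bijection from
$\mathcal T=\{t\in\RR\setminus(\{0\}\cup\supp\nu):A(t)<1\}$
onto $\RR\setminus\supp\mu$, with inverse $z\mapsto t(z)$.
\item[(F3)] \cite[Theorem 2.4]{FSW} For every $\eta>0$, almost surely for large $n$, all eigenvalues of $\frac1n\Z\D\Z^\T$ lie within $\eta$ of $\supp\mu_{p/n,\nu_n}$.
\end{enumerate}

\section{Main Results}\label{sec:main}

We define spikes in Section~\ref{subsec:spikes}, state the inequality and its converses in Sections~\ref{subsec:trace} and~\ref{subsec:sharp}, and give the identity behind the inequality in Section~\ref{subsec:tool}.

\begin{Assumption}[High dimensional model]\label{ass:model}
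The integer $k$ is fixed, $p/n\to c\in(0,\infty)$, and $\U\in\RR^{p\times k}$ has orthonormal columns. The pairs $(\x_i,g_i)$ are i.i.d.\ copies of
\[
\x=\U\bs+\x^\perp,\qquad g=T(\omega),
\]
where $T$ is measurable with $|T|\le1$. The law of $(\bs,\omega)$ does not depend on $n$, $\EE\|\bs\|^4<\infty$, and $\x^\perp\sim\NN(\zo,\I_p-\U\U^\T)$ is independent of $(\bs,\omega)$.
\end{Assumption}

This contains the model of \cite{LM} with identity covariance and bounded curvature, when the inner products of $\bmu,\w_*,\w$ are fixed. There $\U$ spans these vectors, so $k\le3$, and $\omega=(y,\w^\T\x)$. Gaussian mixtures and finite-rank perturbations of the identity covariance are covered by enlarging $\U$. The data enter our results only through
\[
\M=\EE[\bs\bs^\T\mid\omega].
\]

The \emph{single-index setting} is the case $k=1$, $s\sim\NN(0,1)$ and $\omega=y\in\RR$. We then write $m=\EE[s^2\mid y]$. This setting describes the Hessian of any loss at $\w=\zo$ for centered features. It also describes, at every $\w$, the Hessian of
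\begin{equation}\label{eq:wls}
\ell(y,h)=\tfrac12T(y)(y-h)^2 .
\end{equation}
So every $T$ comes from a loss, and we identify the two. The loss \eqref{eq:wls} is convex in $h$ when $T\ge0$.

\subsection{Isolated eigenvalues and eigenvectors}\label{subsec:spikes}

The matrix $\bH$ is a bounded-rank perturbation of its block orthogonal to $\U$, so its limiting spectral measure is $\mu$. Define the $k\times k$ matrices
\begin{equation}\label{eq:FW}
\F(t)=\frac1c\EE[(\I_k-\M)\phi_t]-\I_k,\qquad
\W(t)=\I_k+\frac1c\EE[(\M-\I_k)\phi_t^2].
\end{equation}
They satisfy $(t\F)'=-\W$, and $\W\succeq(1-A)\I_k\succ0$ on $\mathcal T$.

For each $t\in\mathcal T$, choose an orthonormal basis of $\ker\F(t)$ that is also orthogonal for $\W(t)$. A \emph{spike} is a pair $(t_j,\ee_j)$ with $\ee_j$ in the basis chosen at $t_j$. Its location, eigengap and alignment are
\begin{equation}\label{eq:spike}
\lambda_j=\psi(t_j),\qquad\eps_j=\dist(\lambda_j,\supp\mu),\qquad
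a_j=\frac{1-A(t_j)}{d_j},\quad\text{where } d_j=\ee_j^\T\W(t_j)\ee_j .
\end{equation}
Both $\eps_j$ and $a_j$ are positive. The next statement justifies these names. It is a version of \cite[Theorems 2 and 3]{LM}. We prove it in Appendix~\ref{subsec:proof-prop} because we need signed weights, interior gaps and exact multiplicities.

\begin{Proposition}[Spikes are the isolated eigenvalues]\label{prop:spikes}
Let Assumption~\ref{ass:model} hold. For each $\eps>0$, the number $N(\eps)$ of spikes with $\eps_j\ge\eps$ is finite. Let $I$ be a compact interval disjoint from $\supp\mu$ whose endpoints are not spike locations. With probability tending to one, $\bH$ has exactly $\#\{j:\lambda_j\in I\}$ eigenvalues in $I$. Their orthonormal eigenvectors $\hat\uu$ satisfy $\sum\|\U^\T\hat\uu\|^2\to\sum_{\lambda_j\in I}a_j$ in probability.
\end{Proposition}

\subsection{The trace inequality}\label{subsec:trace}

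Define the \emph{budget} and the \emph{price} by
\begin{align}
\rho_*&=\sup\Big\{\frac{\beta}{1+\beta}:\ \beta\ge0,\ \big\|\EE[(\M-\I_k)^2(\I_k+\beta\M)^{-1}]\big\|\ge c\Big\},\label{eq:rho}\\
\Theta(\eps)&=\sup_{L>1}\frac{1-kc\,\eps^{-2}\,\EE(\|\M\|-L)_+}{L-1},\label{eq:Theta}
\end{align}
with $\rho_*=0$ if the set is empty. Neither depends on the loss. We have $\rho_*\le1$, and $\Theta$ is positive and nondecreasing. In the single-index setting, $\rho_*$ is the optimal alignment of \cite{LAL}, and it is positive exactly when $c<\EE(m-1)^2$.

\begin{Theorem}[Trace inequality]\label{theo:trace}
Let Assumption~\ref{ass:model} hold, and order the spikes so that $\eps_1\ge\eps_2\ge\cdots$. Then
\begin{equation}\label{eq:trace}
\sum_{j\ge1}a_j+\sum_{j>k}\Theta(\eps_j)\le k\rho_* .
\end{equation}
If $\bar m=\esssup\|\M\|$ lies in $(1,\infty)$, then $\Theta(\eps)\ge1/(\bar m-1)$ for all $\eps$. If $\bs$ is Gaussian with covariance $\I_k$, then
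\begin{equation}\label{eq:logprice}
\Theta(\eps)\ge\frac{1-o(1)}{4\log(1/\eps)}\qquad\text{as }\eps\to0,
\end{equation}
where the $o(1)$ depends only on $k$, $c$ and $\|\EE\bs\|$.
\end{Theorem}

The proof is in Appendix~\ref{subsec:proof-trace}.

\begin{Remark}[Zeros of the $3\times3$ determinant]
In the model of \cite{LM} with identity covariance, Theorem~\ref{theo:trace} gives $N(\eps)\le(12+o(1))\log(1/\eps)$. This is uniform over all response models, all $\w$ and $\w_*$, and all losses with $|\ell''|\le1$.
\end{Remark}

\subsection{Optimality of the inequality}\label{subsec:sharp}

We first ignore the eigengaps. The price of an additional spike is then exactly $1/(\bar m-1)$, read as $0$ when $\bar m=\infty$. Note that $\rho_*>0$ forces $\bar m>1$ in the single-index setting, because $\EE m=1$.

\begin{Theorem}[Number of spikes and their alignments]\label{theo:count}
In the single-index setting, suppose that the law of $y$ has no atoms and that $\rho_*>0$. Let $a_1^\circ,\dots,a_N^\circ>0$. If
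\[
\sum_{j=1}^Na_j^\circ+\frac{N-1}{\bar m-1}<\rho_*,
\]
then some loss has $N$ distinct spikes with alignments at least $a_1^\circ,\dots,a_N^\circ$. If the left side exceeds $\rho_*$, no loss does. For $\bar m<\infty$, the maximum over all losses of the number of spikes is
\[
\big\lceil\rho_*(\bar m-1)\big\rceil .
\]
\end{Theorem}

When $\bar m=\infty$, the price depends on the eigengap. The basic case is noiseless phase retrieval, where $y=m=s^2$ and $\rho_*>0$ exactly when $c<2$.

\begin{Theorem}[Joint region of alignments and eigengaps]\label{theo:phase}
In the single-index setting, let $y=s^2$, $c<2$ and $\theta\in(0,\rho_*)$. There is $\eps_0\in(0,1)$ with the following property. Take any finite or infinite list of targets $a_j^\circ\ge0$ and $\eps_j^\circ\in(0,\eps_0]$, and put
\[
\Sigma=\sum_j\Big(a_j^\circ+\frac1{4\log(1/\eps_j^\circ)}\Big).
\]
\begin{enumerate}
\item[(i)] If $\Sigma\le\rho_*-\theta$, there is a loss with distinct spikes, one for each $j$, of alignment at least $a_j^\circ$ and eigengap at least $\eps_j^\circ$.
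\item[(ii)] If $\Sigma>\rho_*+\theta$, there is no such loss.
\end{enumerate}
Part (i) holds with a convex loss if $\rho_*$ is replaced throughout by $\rho_+$, defined as in \eqref{eq:rho} with $(m-1)_+^2$ in place of $(m-1)^2$.
\end{Theorem}

These theorems are proved in Appendices~\ref{subsec:proof-count} and~\ref{subsec:proof-phase}.

\subsection{Technical tool: orthonormality of spikes}\label{subsec:tool}

To the spike $(t_j,\ee_j)$ attach a random vector and a deterministic vector in $\RR^k$:
\[
\ff_j=\frac{\phi_{t_j}\ee_j}{\sqrt{c\,d_j}},\qquad\vv_j=\frac{\ee_j}{\sqrt{d_j}} .
\]

\begin{Theorem}[Orthonormality]\label{theo:gram}
Under Assumption~\ref{ass:model}, for all spikes $i$ and $j$,
\begin{gather}
\EE[\ff_i^\T(\M-\I_k)\ff_j]+\vv_i^\T\vv_j=1_{i=j},\label{eq:gram}\\
\EE[(\I_k-\M)\ff_j]=\sqrt c\,\vv_j,\qquad\|\vv_j\|^2-\EE\|\ff_j\|^2=a_j,\label{eq:linear}\\
\|\ff_j\|^2\le c\,a_j/\eps_j^2\quad\text{almost surely}.\label{eq:sup}
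\end{gather}
\end{Theorem}

The loss does not appear in these relations, which is why they give bounds that are uniform over losses.

\section{Examples and Discussion}\label{sec:discuss}

\subsection{Counting spikes at a given distance from the bulk}

\begin{Corollary}[Sharp counting law]\label{coro:weyl}
For noiseless phase retrieval in the single-index setting and every $c>0$,
\[
\lim_{\eps\to0}\ \frac{\sup_{|T|\le1}N(\eps)}{\log(1/\eps)}=4\rho_* .
\]
\end{Corollary}

Indeed, \eqref{eq:trace} gives $N(\eps)\le1+\rho_*/\Theta(\eps)$. For the lower bound, apply Theorem~\ref{theo:phase} to $\lfloor4(\rho_*-\theta)\log(1/\eps)\rfloor$ copies of the target $(0,\eps)$, and let $\theta\to0$. Thus one constant governs both the best alignment of a single eigenvector and the largest number of separated eigenvalues.

\subsection{Infinitely many spikes from one direction}

\begin{Corollary}[From no spike to infinitely many]\label{coro:infinite}
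Consider noiseless phase retrieval in the single-index setting. If $c\ge2$, no loss has a spike in any gap. If $c<2$, some loss has infinitely many spikes, with eigengaps at least $\exp(-Cj\log^2(j+1))$, $j\ge1$, for some constant $C$. This loss can be chosen convex if $c<\EE(s^2-1)_+^2\approx1.60$. On the other hand, no loss has infinitely many spikes with $\eps_j\ge e^{-Cj}$ for all $j$, whatever the value of $C$.
\end{Corollary}

The first claim holds because $\rho_*=0$ while every spike has $a_j>0$. The existence claims follow from Theorem~\ref{theo:phase}, since $\sum1/(j\log^2(j+1))<\infty$. The last follows from \eqref{eq:trace}, \eqref{eq:logprice} and the divergence of the harmonic series. By Proposition~\ref{prop:spikes}, the Hessian of this one loss has, for each $J$ and with probability tending to one, at least $J$ isolated eigenvectors whose correlation with $\w_*$ is bounded away from zero.

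Saturation of the response restores a finite bound. If $y=\min(s^2,b)+\xi$, with $b>0$ and independent Gaussian noise $\xi$, then $\bar m\le\EE[s^2\mid s^2\ge b]<\infty$, and Theorem~\ref{theo:count} gives the exact maximum.

\subsection{Two cases of equality}

Let $k=1$ and let $s\sim\NN(\sqrt\rho,1)$ be independent of $\omega$, with $\rho^2>c$. Then $\M=1+\rho$, and \eqref{eq:rho} gives $\rho_*=(\rho^2-c)/(\rho^2+c\rho)$. A nonzero constant curvature has one spike with exactly this alignment, as in \cite[Corollary 1]{LM}.

Now let $g=\pm1$ with equal probabilities. Then $\EE\phi_t=1/(1-t^2)$, so $\F$ vanishes at $t=\pm\sqrt{1+\rho/c}$. At these points $A=(\rho+2c)/\rho^2$ and $\W=2(\rho+c)/\rho$. If $\rho^2>\rho+2c$, there are two spikes, and
\[
a_1+a_2+\frac1{\bar m-1}=\frac{\rho^2-\rho-2c}{\rho(\rho+c)}+\frac1\rho=\rho_* .
\]
The second spike has reduced the total alignment by exactly its price.

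\subsection{Scope of the results}

The extremal losses \eqref{eq:wls} are quadratic in $h$, but their curvature jumps as a function of $y$. A disconnected $\supp\nu$ is necessary for many spikes. Indeed, $A$ is convex on each component of $\RR\setminus(\{0\}\cup\supp\nu)$, so $\mathcal T$ meets that component in an interval. The matrix $t\F(t)$ is strictly decreasing on this interval, which therefore carries at most $k$ spikes. For connected $\supp\nu$ this leaves at most $3k$ spikes.

As in \cite{LM}, the point $\w$ is independent of the data, and $n,p\to\infty$ with the loss fixed. Our constructions use rare samples, so the spikes with small eigengaps become visible only at large $n$.

\section{Conclusions}\label{sec:conclusion}

The number of signal directions does not bound the number of Hessian spikes, even for convex losses. What is bounded is the total alignment of the spikes plus a price for each additional one. For single-index models we identified both the budget and the price. For $k\ge2$ the inequality holds, but we do not claim that the constant $k\rho_*$ is optimal. The sharp constant in that case, and the form of the inequality for a general feature covariance, remain open.

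\appendix

\section{Proofs}\label{sec:proofs}

We begin with Theorem~\ref{theo:gram} and deduce Theorem~\ref{theo:trace} from it. The proof of Proposition~\ref{prop:spikes}, given last, is independent of both.

\subsection{Proof of Theorem~\ref{theo:gram}}

The equation $\F(t_j)\ee_j=\zo$ reads
\begin{equation}\label{eq:kernel}
\EE[(\I_k-\M)\phi_{t_j}]\,\ee_j=c\,\ee_j ,
\end{equation}
which is the first identity in \eqref{eq:linear}. The second is the definition of $a_j$.

If $t_i=t_j$, the left side of \eqref{eq:gram} is $\ee_i^\T\W(t_j)\ee_j/\sqrt{d_id_j}$. This equals $1_{i=j}$ by the choice of basis. If $t_i\ne t_j$, we use the partial fraction identity
\[
\phi_{t_i}\phi_{t_j}=\frac{t_i\phi_{t_i}-t_j\phi_{t_j}}{t_i-t_j}.
\]
Together with \eqref{eq:kernel} for $i$ and for $j$, and the symmetry of $\M$, it gives $\ee_i^\T\EE[(\I_k-\M)\phi_{t_i}\phi_{t_j}]\ee_j=c\,\ee_i^\T\ee_j$. This is \eqref{eq:gram}.

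For \eqref{eq:sup}, fix $\tau\in\supp\nu$ and consider
\[
h_\tau(z)=\frac1{c\,(\tau-t(z))}.
\]
Since $t(\cdot)$ maps $\CC^+$ to itself and $t(z)\sim z/c$ at infinity, $h_\tau$ maps $\CC^+$ to itself and $h_\tau(z)\sim-1/z$. It is therefore the Stieltjes transform of a probability measure. By (F2), $h_\tau$ is analytic and real on $\RR\setminus\supp\mu$, so this measure is supported in $\supp\mu$. Hence $h_\tau'(\lambda_j)\le\eps_j^{-2}$. As $t'(\lambda_j)=1/\psi'(t_j)$, this says
\[
\frac1{c^2(\tau-t_j)^2(1-A(t_j))}\le\frac1{\eps_j^2}.
\]
Take $\tau=g$. Since $|g|\le1$, we get $\phi_{t_j}^2\le c^2(1-A(t_j))/\eps_j^2$. Dividing by $c\,d_j$ gives \eqref{eq:sup}. \qed

\subsection{Proof of Theorem~\ref{theo:trace}}\label{subsec:proof-trace}

All terms in \eqref{eq:trace} are positive, so it suffices to treat the first $N$ spikes for finite $N$. Define the symmetric $N\times N$ matrix
\[
\K_{ij}=\vv_i^\T\vv_j-\EE[\ff_i^\T\ff_j],\qquad\text{so that}\qquad\tr\K=\sum_{j\le N}a_j .
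\]
For a unit vector $\balpha\in\RR^N$, put $\ff=\sum\alpha_j\ff_j$, $\vv=\sum\alpha_j\vv_j$ and $\kappa=\balpha^\T\K\balpha$. By \eqref{eq:gram} and \eqref{eq:linear},
\begin{equation}\label{eq:kappa}
\kappa=\|\vv\|^2-\EE\|\ff\|^2=1-\EE[\ff^\T\M\ff],\qquad\EE[(\I_k-\M)\ff]=\sqrt c\,\vv .
\end{equation}

\paragraph{Step 1: all eigenvalues of $\K$ are at most $\rho_*$.}
Suppose $\kappa>0$. Then $\vv\ne\zo$ and $\kappa\le1$. For any $\beta\ge0$ with $\beta/(1+\beta)\le\kappa$,
\[
\EE[\ff^\T(\I_k+\beta\M)\ff]=\|\vv\|^2-\kappa+\beta(1-\kappa)\le\|\vv\|^2 .
\]
The Cauchy--Schwarz inequality with weight $\I_k+\beta\M$ gives
\[
c\|\vv\|^4=\big(\EE[\vv^\T(\I_k-\M)\ff]\big)^2\le\vv^\T\EE[(\M-\I_k)^2(\I_k+\beta\M)^{-1}]\vv\cdot\|\vv\|^2 .
\]
So every such $\beta$ is admissible in \eqref{eq:rho}, and $\kappa\le\rho_*$.

The matrix $\K$ is a matrix of rank at most $k$ minus a positive semidefinite one. It thus has at most $k$ positive eigenvalues, and
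\begin{equation}\label{eq:crude}
\sum_{j\le N}a_j\le k\rho_*\le k .
\end{equation}
This settles the case $N\le k$.

\paragraph{Step 2: each further spike forces a negative eigenvalue.}
Fix $k<j\le N$. The vectors $\balpha$ supported on $\{1,\dots,j\}$ with $\vv=\zo$ form a subspace of dimension at least $j-k$. For a unit vector in this subspace, \eqref{eq:sup} and \eqref{eq:crude} give
\[
\|\ff\|^2\le\sum_{i\le j}\|\ff_i\|^2\le kc\,\eps_j^{-2}\quad\text{almost surely}.
\]
By \eqref{eq:kappa}, for every $L>1$,
\[
1=\EE[\ff^\T(\M-\I_k)\ff]\le(L-1)\,\EE\|\ff\|^2+kc\,\eps_j^{-2}\,\EE(\|\M\|-L)_+ .
\]
Therefore $\kappa=-\EE\|\ff\|^2\le-\Theta(\eps_j)$. By the min--max principle, the $(j-k)$-th smallest eigenvalue of $\K$ is at most $-\Theta(\eps_j)$.

As $j$ runs from $k+1$ to $N$, this bounds the $N-k$ smallest eigenvalues. Step 1 bounds the other $k$. Summing gives $\tr\K\le k\rho_*-\sum_{k<j\le N}\Theta(\eps_j)$, which is \eqref{eq:trace}.

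\paragraph{Step 3: the price.}
If $\bar m\in(1,\infty)$, take $L=\bar m$ in \eqref{eq:Theta}. In the Gaussian case, $\|\M\|\le\EE[\|\bs\|^2\mid\omega]$ and Jensen's inequality give
\[
\EE(\|\M\|-L)_+\le\EE(\|\bs\|^2-L)_+\le e^{-(1/2-o(1))L}\qquad\text{as }L\to\infty .
\]
For any fixed $\eta>0$ and $L=(4+\eta)\log(1/\eps)$, this is $o(\eps^2)$. This proves \eqref{eq:logprice}. \qed

\subsection{Proof of Proposition~\ref{prop:spikes}}\label{subsec:proof-prop}

We use the usual Schur complement reduction, as in \cite{LL,KZM}. Rotate so that $\U$ consists of the first $k$ coordinate vectors. Write the data matrix in blocks $\bS\in\RR^{k\times n}$ and $\Z\in\RR^{(p-k)\times n}$, with columns $\bs_i$ and $\z_i$. The matrix $\Z$ is standard Gaussian and independent of $\bS$ and $\D=\diag(g_i)$. Put
\[
\B=\tfrac1n\Z\D\Z^\T,\quad\Q=(\B-z\I)^{-1},\quad\Y=\D-\tfrac1n\D\Z^\T\Q\Z\D,\quad\G_n(z)=\tfrac1n\bS\Y\bS^\T-z\I_k .
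\]
Then
\begin{equation}\label{eq:schur}
\det(\bH-z\I)=\det(\B-z\I)\det\G_n(z),\qquad\U^\T(\bH-z\I)^{-1}\U=\G_n(z)^{-1}.
\end{equation}

\paragraph{Convergence on $\CC^+$.}
Fix $z\in\CC^+$. We have $\|\Y\|\le1+\|\Z\|^2/(n\Im z)$. This bound is independent of $(\bS,\D)$ and has bounded moments of all orders.

Changing the sign of one column $\z_i$ leaves $\Q$ unchanged. So, given $(\bS,\D)$, the entries $\Y_{ij}$ with $i<j$ are orthogonal in $L^2$. Consequently, in Frobenius norm,
\[
\EE\Big\|\frac1n\sum_{i\ne j}\Y_{ij}\bs_i\bs_j^\T\Big\|_F^2\le\frac2{n^2}\sum_{i\ne j}\EE\big[\|\bs_i\|^2\|\bs_j\|^2|\Y_{ij}|^2\big]\le\frac2{n^2}\sum_i\EE\big[\|\bs_i\|^4\|\Y\|^2\big]=O(n^{-1}).
\]

For the diagonal, the Sherman--Morrison formula gives $\Y_{11}=g_1/(1+g_1\frac1n\z_1^\T\Q_{-1}\z_1)$, where $\Q_{-1}$ omits the first sample. Given $\Q_{-1}$, the quadratic form $\frac1n\z_1^\T\Q_{-1}\z_1$ has mean $\frac1n\tr\Q_{-1}$ and variance $O(1/n)$. By (F1) it tends to $\delta(z)\in\CC^+$ in probability. Uniform integrability now gives
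\[
\EE\Big[\|\bs_1\|^2\,\Big|\Y_{11}-\frac{g_1}{1+g_1\delta(z)}\Big|\Big]\to0 .
\]
With $t=t(z)$ we have $g/(1+g\delta(z))=-t\phi_t$. By exchangeability and the law of large numbers,
\[
\G_n(z)\to\G(z):=-t\,\EE[\M\phi_t]-\psi(t)\I_k=c\,t\,\F(t)\quad\text{in probability}.
\]

\paragraph{The zeros of $\det\G$.}
By (F2), $\G$ extends analytically to $\CC\setminus\supp\mu$. On $\CC^+$ we have $\Im\G_n\preceq-(\Im z)\I_k$, so $\G$ is invertible off the real axis. It is also invertible for large $|z|$, where $\G(z)=-z\I_k+O(1)$. The zeros of $\det\G$ are thus real, isolated and bounded, and $N(\eps)<\infty$.

On $\RR\setminus\supp\mu$ we have $\G'=-\W/(1-A)$, which is negative definite. At a zero $\lambda$, take the Schur complement of $\G(z)$ onto $\ker\G(\lambda)$. In the basis $(\ee_j)$ it equals $(\lambda-z)\diag(1/a_j)+O(|z-\lambda|^2)$. Hence $\det\G$ vanishes to order $\dim\ker\G(\lambda)$, and
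\begin{equation}\label{eq:residue}
\G(z)^{-1}=\sum_{j:\lambda_j=\lambda}\frac{a_j\ee_j\ee_j^\T}{\lambda-z}+O(1)\qquad\text{as }z\to\lambda .
\end{equation}

\paragraph{Passage to the real axis.}
Choose a compact interval $I'$, disjoint from $\supp\mu$, with $I$ in its interior. Then $t(I')$ is a compact interval in $\mathcal T$. Let $\psi_n$ be defined from $c_n=(p-k)/n$ and the empirical law $\nu_n$ of the $g_i$. Almost surely $\supp\nu_n\subset\supp\nu$ and $\nu_n\to\nu$, so $\psi_n\to\psi$ in $C^1(t(I'))$. By (F2) for $(c_n,\nu_n)$, a fixed neighborhood of $I$ eventually misses $\supp\mu_{c_n,\nu_n}$. By (F3), applied conditionally on the $g_i$, a smaller neighborhood eventually contains no eigenvalue of $\B$.

The functions $\G_n$ are therefore eventually analytic and uniformly bounded on a complex neighborhood of $I$. Vitali's theorem, applied along almost surely convergent subsequences, shows that $\G_n\to\G$ locally uniformly there, in probability. Take a thin rectangular contour through the endpoints of $I$. By \eqref{eq:schur}, the argument principle gives the number of eigenvalues in $I$. Integrating $\tr\G_n^{-1}$ along the contour and using \eqref{eq:residue} gives their total alignment. \qed

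\section{Detailed constructions for specific models}\label{sec:constructions}

Throughout this appendix we are in the single-index setting, and all events are determined by $y$. We write $F$ for the scalar $\F$. At a zero $t$ of $F$, the number $d$ in \eqref{eq:spike} equals $-tF'(t)$.

\subsection{One nearly optimal spike}

The first lemma adapts the optimal weight of \cite{LAL,MM} so that a rare event is left free for later use.

\begin{Lemma}\label{lem:base}
Let $0<\rho<\rho_*$. There is $\pi_0>0$ such that, for every event $E$ with $\PP(E)\le\pi_0$, some curvature $g_0$ satisfies $|g_0|\le1/2$, vanishes on $E$, and has a spike with $t_0\in(0,1/2]$ and alignment $\rho_0>\rho$. If $\rho<\rho_+$, we can take $g_0\ge0$.
\end{Lemma}

\begin{proof}
We have $m>0$ almost surely. So $\beta\mapsto\EE[(1-m)^2/(1+\beta m)]$ is continuous, strictly decreasing and tends to $0$. It exceeds $c$ at $\beta=\rho/(1-\rho)$. This remains true when the expectation is restricted to $G=\{m\ge1/L\}\setminus E$, provided that $L$ is large and $\pi_0$ is small. If $\rho<\rho_+$, we can take $L=1$. The restricted expectation then equals $c$ at some $\beta'>\beta$.

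Put $g_0=(1-1/m)1_G$ and $t_0=1+\beta'$. Then $1-L\le g_0\le1<t_0$, and
\[
\phi_{t_0}=\frac{1-m}{1+\beta'm}\,1_G,\qquad\EE[(1-m)\phi_{t_0}]=\EE[(1+\beta'm)\phi_{t_0}^2]=c .
\]
Thus $F(t_0)=0$. With $B=\frac1c\EE[m\phi_{t_0}^2]>0$, we get $1-A(t_0)=\beta'B>0$ and $d=(1+\beta')B$. So $t_0$ gives a spike of alignment $\beta'/(1+\beta')>\rho$. Finally, multiply $g_0$ and $t_0$ by the same small positive constant, which leaves $\phi_{t_0}$ unchanged.
\end{proof}

\subsection{Splitting a spike}

A \emph{pattern} is a probability measure on $[0,1]$ with masses $b_j>0$ at distinct points $x_j$. We require at least two atoms, one of them at $0$, and no accumulation point other than $0$. The atoms will give the positions of the new spikes, and the masses their shares of the old one.

As in the classical inverse eigenvalue problem for arrowhead matrices, we use the reciprocal of the Cauchy transform. With $\bar x=\sum b_jx_j$, we claim that
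\begin{gather}
R(x):=\Big(\sum_j\frac{b_j}{x-x_j}\Big)^{-1}=x-\bar x+\sum_i\frac{r_i}{\xi_i-x},\label{eq:R}\\
1+\sum_i\frac{r_i}{(\xi_i-x_j)^2}=\frac1{b_j}\quad\text{for every atom }x_j,\label{eq:Rprime}
\end{gather}
where $r_i>0$ and the poles $\xi_1>\xi_2>\cdots>0$ lie one between each pair of consecutive atoms.

Indeed, the Nevanlinna representation gives $R(x)=x-\bar x+\int r(d\xi)/(\xi-x)$ for a finite positive measure $r$. Away from $0$, the function $R$ is meromorphic and real on the real axis. So $r$ is carried by $0$ and the zeros $\xi_i$ of the Cauchy transform. By dominated convergence, $R(x_j+\imath u)/(\imath u)\to1/b_j$ as $u\downarrow0$. Taking real parts gives $1+\int(\xi-x_j)^{-2}r(d\xi)=1/b_j$. In particular $r$ has no mass at $0$, and both claims follow.

For an isolated atom $x_j$, let $\Delta_j$ be its distance to the other atoms, and put $\gamma_j=b_j\Delta_j$. Then
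\begin{equation}\label{eq:sep}
|\xi_i-x_j|\ge\gamma_j\quad\text{for all }i .
\end{equation}
To see this, suppose $u=|\xi_i-x_j|<\Delta_j$. The Cauchy transform vanishes at $\xi_i$, so $b_j/u\le(1-b_j)/(\Delta_j-u)$, that is, $u\ge b_j\Delta_j$.

\begin{Lemma}[Splitting]\label{lem:split}
Let $g_0,t_0,\rho_0,E$ be as in Lemma~\ref{lem:base}, and let $\eta>0$. There are $\zeta,K>0$ such that, for every pattern with $x_j^2\le\zeta\gamma_j$ at all isolated atoms, there are numbers $q_i\in(0,Kr_i]$ and $\tau_i\in(0,1)$ with the following property.

Let $E_i\subset E$ be disjoint events with $\EE[(m-1)1_{E_i}]=q_i$, and set
\[
g=g_0+\sum_i\tau_i1_{E_i},\qquad\kappa_i=\frac{\PP(E_i)}{q_i},\qquad P_j=\sum_i\frac{\kappa_ir_i}{(\xi_i-x_j)^2}.
\]
Then each isolated atom with $P_j\le\rho_0-\eta$ gives a spike of $g$ with alignment at least $b_j(\rho_0-P_j-\eta)$ and eigengap at least $\gamma_j/K$. Different atoms give different spikes.
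\end{Lemma}

\begin{proof}
Let $F_0$, $A_0$ and $d_0=-t_0F_0'(t_0)>0$ refer to $g_0$. The functions $F_0$ and $A_0$ are analytic near $t_0$, and $1-A_0(t_0)=d_0\rho_0$. Constants in $O(\cdot)$ depend only on the data model, $g_0$ and $t_0$. In particular they do not depend on the pattern. We take $\zeta$ small in terms of these constants and $\eta$.

Every positive atom is isolated and has $\gamma_j\le x_j$, so the hypothesis gives $x_j\le\zeta$. Hence $\bar x$, all $\xi_i$ and all $\gamma_j$ are at most $\zeta$.

\emph{Choice of the parameters.} The function $F_0/F_0'$ vanishes at $t_0$ with derivative $1$. So there is $t_*=t_0+O(\zeta)$ with $F_0(t_*)/F_0'(t_*)=-\bar x$. Put
\[
\sigma=-F_0'(t_*)=(1+O(\zeta))\frac{d_0}{t_0},\qquad\tau_i=t_*+\xi_i,\qquad q_i=\frac{c\,\sigma r_i}{\tau_i}.
\]
Then $\tau_i\in(0,1)$ and $q_i=O(r_i)$. Also $|g|\le1$, because $g_0$ vanishes on $E$.

On $E_i$, the value of $\phi_{t_*+x}$ changes from $0$ to $\tau_i/(\xi_i-x)$. For small $x$ outside the closure of $\{\xi_i\}$, we therefore have
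\begin{align}
F(t_*+x)&=F_0(t_*+x)-\sigma\sum_i\frac{r_i}{\xi_i-x},\label{eq:Fnew}\\
A(t_*+x)&=A_0(t_*+x)+\sigma\sum_i\frac{\tau_i\kappa_ir_i}{(\xi_i-x)^2}.\label{eq:Anew}
\end{align}
Put $\Psi(x)=-F(t_*+x)/\sigma$. By \eqref{eq:R}, \eqref{eq:Fnew} and Taylor's formula for $F_0$ at $t_*$,
\begin{equation}\label{eq:Psi}
|\Psi(x)-R(x)|\le K_0x^2,\qquad\Psi'(x)-R'(x)=O(|x|),
\end{equation}
for a constant $K_0=O(1)$.

\emph{A zero near each isolated atom.} Let $I_j=\{x:|x-x_j|\le(3K_0+1)\zeta\gamma_j\}$. These intervals are disjoint for small $\zeta$. By \eqref{eq:sep}, the set $t_*+I_j$ avoids $0$ and the support of the law of $g$, and
\begin{equation}\label{eq:compare}
(\xi_i-x)^{-2}=(1+O(\zeta))(\xi_i-x_j)^{-2}\quad\text{for all }x\in I_j\text{ and all }i .
\end{equation}
On $I_j$ we have $x^2\le2x_j^2+2(x-x_j)^2\le3\zeta\gamma_j$, so $|\Psi-R|\le3K_0\zeta\gamma_j$. Since $R(x_j)=0$ and $R'\ge1$, the function $\Psi$ has a zero $x_j'$ within $3K_0\zeta\gamma_j$ of $x_j$. This zero is at distance at least $\zeta\gamma_j$ from the ends of $I_j$.

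\emph{The zero is a spike.} Suppose $P_j\le\rho_0-\eta$, so that $P_j\le1$. By \eqref{eq:Anew} and \eqref{eq:compare}, uniformly on $I_j$,
\[
1-A(t_*+x)=d_0\big(\rho_0-P_j+O(\zeta)\big)\ge d_0\eta/2 .
\]
Thus $t_*+I_j\subset\mathcal T$, and $t_*+x_j'$ gives a spike. On this interval $\psi'\ge cd_0\eta/2$, so by (F2) the eigengap is at least $cd_0\eta\zeta\gamma_j/2$.

By \eqref{eq:Rprime}, \eqref{eq:Psi} and \eqref{eq:compare}, the number $d$ at this spike is
\[
(t_*+x_j')\,\sigma\,\Psi'(x_j')=(1+O(\zeta))\,d_0/b_j .
\]
The alignment is therefore $b_j(\rho_0-P_j+O(\zeta))\ge b_j(\rho_0-P_j-\eta)$. It remains to take $K$ large once $\zeta$ is fixed.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:count}}\label{subsec:proof-count}

The impossibility statement follows from Theorem~\ref{theo:trace}. For the construction, choose $L\in(1,\bar m)$ so that $\kappa=1/(L-1)$ satisfies
\[
\rho:=\sum_ja_j^\circ+(N-1)\kappa<\rho_* .
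\]
Since $y$ has no atoms, there is an event $E\subset\{m>L\}$ of arbitrarily small positive probability. Apply Lemma~\ref{lem:base} to get $\rho_0>\rho$. This finishes the case $N=1$.

For $N\ge2$, put $b_j=(a_j^\circ+\kappa)/(\rho+\kappa)$. These masses sum to one, and $b_j(\rho_0+\kappa)-\kappa>a_j^\circ$. Choose $\eta>0$ with
\begin{equation}\label{eq:eta}
b_j(\rho_0+\kappa-\eta)-\kappa\ge a_j^\circ\quad\text{for all }j .
\end{equation}
Use the pattern $x_j=(N-j)u$ with $u>0$ small. Then $\gamma_j=b_ju$, so the hypothesis of Lemma~\ref{lem:split} holds for small $u$. By \eqref{eq:Rprime} at $x_N=0$, we have $\sum_ir_i=O(u^2)$, and hence $\sum_iq_i=O(u^2)$.

The measure $(m-1)\,d\PP$ is positive and atomless on $E$. So for small $u$, the event $E$ contains disjoint events $E_i$ with the required masses $q_i$. As $m>L$ on $E$, we have $\kappa_i\le\kappa$, and \eqref{eq:Rprime} gives $P_j\le\kappa(1/b_j-1)$. By \eqref{eq:eta}, $b_j(\rho_0-P_j-\eta)\ge a_j^\circ>0$. Lemma~\ref{lem:split} now provides the $N$ spikes.

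Finally, let $\bar m<\infty$. Alignments are positive, so by Theorem~\ref{theo:trace} a loss with at least $N$ spikes requires $N-1<\rho_*(\bar m-1)$. Conversely, this strict inequality allows the construction with small enough $a_j^\circ$. The largest such $N$ is $\lceil\rho_*(\bar m-1)\rceil$. \qed

\subsection{Proof of Theorem~\ref{theo:phase}}\label{subsec:proof-phase}

\paragraph{Part (ii).}
Suppose the targets are met. Theorem~\ref{theo:trace} charges the price of every spike but one, and $\Theta$ is nondecreasing. By \eqref{eq:logprice},
\[
\Sigma\le(1+o(1))\rho_*+\frac1{4\log(1/\eps_0)}\qquad\text{as }\eps_0\to0,
\]
uniformly over the targets. The right side is at most $\rho_*+\theta$ for small $\eps_0$.

\paragraph{Part (i): the constants.}
Apply Lemma~\ref{lem:base} with $\rho=\rho_*-\theta$ and $E=\{|s|>u_0\}$, where $u_0>1$ is large. Choose $\eta\in(0,\rho_0/2)$ such that
\[
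\rho_*-\theta\le(1-\eta)(1-2\eta)(\rho_0-2\eta),
\]
and take $\zeta,K$ from Lemma~\ref{lem:split}. None of these choices depends on the targets. Below, $\eps_0$ is taken small in terms of them only.

\paragraph{The pattern.}
Put $L_j=\log(1/\eps_j^\circ)\ge1$. Since $\sum1/L_j<\infty$, we may order the targets so that $L_1\le L_2\le\cdots$. Then $j/(4L_j)\le\Sigma\le1$. For $j\ge1$ set
\[
x_j=\frac{(\eps_j^\circ)^{1-\eta}}{j},\qquad b_j=\frac{a_j^\circ+1/(4L_j)}{(1-2\eta)(\rho_0-2\eta)} .
\]
The remaining mass $b_0=1-\sum_{j\ge1}b_j$ is at least $\eta$. Place it at $x_0=0$.

For $j\ge1$ we have $b_j\ge1/(4L_j)$. Since $jx_j$ is nonincreasing, we also have $\Delta_j\ge x_j/(j+1)$. With $j\le4L_j$, this gives
\[
\gamma_j\ge\frac{x_j}{20L_j^2}\ge\frac{(\eps_j^\circ)^{1-\eta}}{80L_j^3}.
\]
For small $\eps_0$ it follows that, for all $j\ge1$,
\begin{equation}\label{eq:gapok}
x_j^2\le\zeta\gamma_j,\qquad\gamma_j/K\ge\eps_j^\circ .
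\end{equation}
If $x_0$ is isolated, the hypothesis of Lemma~\ref{lem:split} is trivial there. So the lemma applies and supplies the numbers $q_i$.

\paragraph{The events.}
We assign the poles closest to $0$ to the most extreme samples. By \eqref{eq:Rprime} at $x_0=0$,
\begin{equation}\label{eq:tailsum}
\sum_i\frac{r_i}{\xi_i^2}\le\frac1\eta,\qquad\text{and hence}\qquad\sum_{l\ge i}q_l\le\frac{K\xi_i^2}{\eta}.
\end{equation}
The function
\[
\Lambda(u)=\EE[(s^2-1)1_{|s|>u}]=\sqrt{2/\pi}\;u\,e^{-u^2/2}
\]
decreases continuously to $0$ on $[1,\infty)$. Since $\xi_1\le\eps_0^{1-\eta}$, for small $\eps_0$ we can define $u_i>u_0$ by $\Lambda(u_i)=\sum_{l\ge i}q_l$. Put $E_i=\{u_i<|s|\le u_{i+1}\}$, with $u_{i+1}=\infty$ if $i$ is the last index. These are disjoint subsets of $E$, and $\EE[(m-1)1_{E_i}]=q_i$.

By \eqref{eq:tailsum}, $u_i^2-1\ge4\log(1/\xi_i)-K'$, where $K'$ depends only on $K$ and $\eta$. For small $\eps_0$ the right side is positive, and therefore
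\begin{equation}\label{eq:kappai}
\kappa_i\le\frac1{u_i^2-1}\le\frac1{4\log(1/\xi_i)-K'} .
\end{equation}

\paragraph{The alignments.}
Fix $j\ge1$ and split the sum $P_j$ in two. If $\xi_i>2x_j$, then $(\xi_i-x_j)^{-2}\le4\xi_i^{-2}$. By \eqref{eq:tailsum}, these terms contribute at most $4\eta^{-1}\sup_i\kappa_i$, which by \eqref{eq:kappai} is at most $\eta$ for small $\eps_0$.

If $\xi_i\le2x_j$, then $\log(1/\xi_i)\ge(1-\eta)L_j-\log2$. For small $\eps_0$, \eqref{eq:kappai} then gives $\kappa_i\le1/(4(1-2\eta)L_j)$. Using \eqref{eq:Rprime} and the definition of $b_j$, we conclude that
\[
P_j\le\eta+\frac1{4(1-2\eta)L_jb_j}=\rho_0-\eta-\frac{a_j^\circ}{(1-2\eta)b_j}\le\rho_0-\eta-\frac{a_j^\circ}{b_j}.
\]
By Lemma~\ref{lem:split} and \eqref{eq:gapok}, the atom $x_j$ gives a spike with alignment at least $a_j^\circ$ and eigengap at least $\eps_j^\circ$. These spikes are distinct, which proves (i).

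\paragraph{Convex losses.}
With $\rho_+$ in place of $\rho_*$, Lemma~\ref{lem:base} gives $g_0\ge0$. All $\tau_i$ are positive, so the same construction gives $g\ge0$, and the loss \eqref{eq:wls} is convex. \qed

\end{document}
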